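# A Short Proof of Sampled-Data Stabilization with Control Lyapunov Functions via a Single Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor, Dorobantu, Yue, Tabuada, and Ames studied feedback linearizable systems with continuously differentiable internal dynamics and locally exponentially stable zero-dynamics. They proved that every admissible family of controllers obeying their discrete time Control Lyapunov Function (CLF) constraint makes the Euler model asymptotically stable by equi-Lipschitz Lyapunov functions. We give a shorter proof under the same hypotheses. The Lyapunov function is a single norm: it decreases by the triangle inequality, and its other required properties are automatic. When the Euler model is one-step consistent, the same norm gives local practical stability of the exact model directly. It also shows that their optimization-based controller, when admissible, is locally exponentially stabilizing for small sample periods, provided the normal form is Lipschitz near the origin, its drift vanishes there, and the linearizing feedback is locally bounded by a multiple of the state norm.

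## I. Introduction

A digital controller holds its input fixed between samples, so a stability certificate obtained in continuous time must be revisited before it applies to hardware. This is true in particular of controllers that combine feedback linearization [2] with a CLF constraint in an optimization problem [3].

Nešić, Teel, and Kokotović [4] showed how to design for an approximate discrete time model and transfer the guarantees to the exact one. Taylor et al. [1] applied this approach to CLFs obtained by feedback linearization. Their controller constrains only the output coordinates. Their main theorem [1, Thm. 1] shows that this constraint yields Lyapunov functions for the whole Euler model when the zero-dynamics are locally exponentially stable.

The only proof of that theorem we know is the original one. It adds two quadratic Lyapunov functions, expands the increment of the sum, and collects the cross terms and second-order terms in a $2\times2$ matrix. The weight and the sample period are tuned to make this matrix positive definite, and its least eigenvalue is minimized over sample periods. A separate gradient estimate gives the Lipschitz property. Related results address different questions. The cascade theorems of Nešić and Loría [5] yield trajectory bounds rather than Lyapunov functions. Vallarella, Cardone, and Haimovich [6], [7] transfer exponential stability between models, and verify their consistency conditions under Lipschitz assumptions on the feedback. The controllers in [1, Thm. 1] may be discontinuous.

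This note has two contributions. The first is a proof of the full theorem that uses norms in place of quadratic forms. The coupling then enters as one linear term, which one weight cancels. The expansion, the matrix, the eigenvalue minimization, and the gradient estimate all disappear. The second is a direct passage from this norm to the exact model, under an additional bound on the one-step error.

The ingredients are classical. Taking the square root of the output Lyapunov function is a device from continuous time minimum phase theory [8, Lem. 13.1]. Norms adapted to a matrix of spectral radius below one are standard [9, Sec. 5.6]. Convex combinations of Euler steps underlie strong stability preserving integrators [10]. Norms assembled from norms on subsystems appear in [11], and for sampled-data interconnections in [12]. What is new here is their use to shorten the argument of [1].

## II. Preliminaries

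We adopt the setting of [1] and write $\|\cdot\|$ for the Euclidean norm. The plant is

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

Let $\mathcal Z\subseteq\mathbb R^n\times\mathbb R^m$ be open, with projection $\mathcal X$ onto $\mathbb R^n$. For each $(x_0,u_0)\in\mathcal Z$, the solution from $x_0$ with constant input $u_0$ is assumed to exist and be unique on $[0,T_{\max}]$. Sample periods range over $I=(0,T_{\max}]$.

The plant is *feedback linearizable*. That is, a diffeomorphism $\xi=(\eta,z)=\Phi(x)\in\mathbb R^\gamma\times\mathbb R^{n-\gamma}$, defined on an open set containing these solutions, puts (1) in the normal form

$$\dot\xi=f_\xi(\xi)+g_\xi(\xi)u=\begin{bmatrix}f_\eta(\xi)+g_\eta(\xi)u\\ q(\xi)\end{bmatrix}, \tag{2}$$

and some feedback $u=k_{\rm fbl}(\xi,v)$ gives $\dot\eta=A\eta+Bv$ with $(A,B)$ controllable. We denote the images of $\mathcal X$ and $\mathcal Z$ in these coordinates by $\mathcal X_\xi$ and $\mathcal Z_\xi$. The set $\mathcal X_\xi$ is open, and it contains the origin, as the stability notions below require. The *zero-dynamics* are $\dot z=q(0,z)$.

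We use one textbook fact about them [8, Cor. 4.3], which also underlies the proof in [1]. *If $q$ is continuously differentiable and the origin is a locally exponentially stable equilibrium of the zero-dynamics, then $J=D_zq(0)$ is Hurwitz.* To see this, differentiate the flow with respect to the initial state at the origin. The bound $\|z(t)\|\le Ce^{-\lambda t}\|z(0)\|$ becomes $\|e^{tJ}\|\le Ce^{-\lambda t}$.

## III. Sampled-Data Control

For $(\xi,u)\in\mathcal Z_\xi$, the *exact map* $F^e_h(\xi,u)$ is the value at time $h$ of the solution of (2) from $\xi$ with constant input $u$. The *Euler map* is

$$F^a_h(\xi,u)=\xi+h\big(f_\xi(\xi)+g_\xi(\xi)u\big),$$

and $F^{a,\eta}_h$ denotes its $\eta$ component.

A controller $k_h:\mathcal X_\xi\to\mathbb R^m$ is *$h$-admissible* if, for every $\xi\in\mathcal X_\xi$, the pair $(\xi,k_h(\xi))$ lies in $\mathcal Z_\xi$ and its solution remains in $\mathcal X_\xi$ on $[0,h]$. A family $\{k_h\}_{h\in I}$ is *admissible* if this holds for all small $h$. The next two definitions are those of [1].

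**Definition 1** (*Asymptotic Stability by Equi-Lipschitz Lyapunov Functions*). Let $\{k_h\}$ be admissible. The family $\{(k_h,F_h)\}$ has this property if there is an open set $N\subseteq\mathcal X_\xi$ containing the origin for which the following holds. For each compact $\mathcal C\subseteq N$ there are $h^*\in I$, $\alpha_1,\alpha_2\in\mathcal K_\infty$, $\alpha_3\in\mathcal K$, $M>0$, and functions $V_h:\mathbb R^n\to\mathbb R_+$ such that, for all $h\in(0,h^*)$,

$$\alpha_1(\|\xi\|)\le V_h(\xi)\le\alpha_2(\|\xi\|)\qquad(\xi\in\mathbb R^n), \tag{3a}$$

$$V_h\big(F_h(\xi,k_h(\xi))\big)-V_h(\xi)\le-h\,\alpha_3(\|\xi\|)\qquad(\xi\in N), \tag{3b}$$

$$|V_h(\xi)-V_h(\xi')|\le M\|\xi-\xi'\|\qquad(\xi,\xi'\in\mathcal C). \tag{3c}$$

**Definition 2** (*Practical Stability*). Let $\beta\in\mathcal{KL}_\infty$ and let $U$ be an open neighborhood of the origin. The family $\{(k_h,F_h)\}$ is *$(\beta,U)$-practically stable* if, for each $R>0$ and all sufficiently small $h$, the recursion $\xi_{j+1}=F_h(\xi_j,k_h(\xi_j))$ is well defined from every $\xi_0\in U$ and satisfies $\|\xi_j\|\le\beta(\|\xi_0\|,jh)+R$ for all $j\ge0$.

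The two lemmas below concern the exact model only, and **the proof of the main theorem uses neither**. They are proved at the end of the note. We say that an inequality holds *locally* if it holds for all $\xi$ in a fixed neighborhood of the origin and all $h$ in a fixed interval $(0,h_0)$.

For $\rho\in\mathcal K_\infty$ and $\epsilon\ge0$, consider the error bound

$$\|F^e_h(\xi,k_h(\xi))-F^a_h(\xi,k_h(\xi))\|\le h\rho(h)\,(\epsilon+\|\xi\|). \tag{4}$$

*One-step consistency* [1], [4] bounds the left side by $h\rho(h)$ on compact sets for small $h$, so it implies (4) locally with $\epsilon=1$. The case $\epsilon=0$ is a form of the equilibrium-preserving consistency of [6], [7]. The first lemma is the usual truncation estimate (compare [6, Lem. 3.8]).

**Lemma 1.** *Let $f_\xi$ and $g_\xi$ be Lipschitz near the origin, and let $\{k_h\}$ be admissible. Suppose that $\|f_\xi(0)\|+\|k_h(\xi)\|\le b(\epsilon+\|\xi\|)$ locally, for some $b>0$ and $\epsilon\ge0$. Then (4) holds locally with the same $\epsilon$ and a linear $\rho$.*

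**Lemma 2.** *Let $\{k_h\}$ be admissible. Suppose that (4) holds locally, and that some norm $V$ on $\mathbb R^n$ locally satisfies*

$$V\big(F^a_h(\xi,k_h(\xi))\big)\le V(\xi)-\tfrac h2\|\xi\|. \tag{5}$$

*Then there are $C,\kappa>0$ and an open neighborhood $U$ of the origin such that, for all small $h$, the exact recursion from any $\xi_0\in U$ stays in $U$ and satisfies*

$$\|\xi_j\|\le Ce^{-\kappa jh}\|\xi_0\|+C\epsilon\rho(h)\qquad(j\ge0). \tag{6}$$

*In particular, the exact family is $(\beta,U)$-practically stable with $\beta(r,t)=Ce^{-\kappa t}r$. If $\epsilon=0$, it is locally exponentially stable.*

## IV. Stabilization

We first recall the constraint of [1]. Choose $K$ so that $A_{\rm cl}=A-BK$ is Hurwitz, choose $Q\succ0$, and let $P\succ0$ solve $A_{\rm cl}^\top P+PA_{\rm cl}=-Q$. Set $V_\eta(\eta)=\eta^\top P\eta$, and fix $c\in(0,1)$ and $h^*_\eta\in I$. Let $\mathcal U_h(\xi)$ be the set of inputs $u$ with $(\xi,u)\in\mathcal Z_\xi$ and

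$$V_\eta\big(F^{a,\eta}_h(\xi,u)\big)-V_\eta(\eta)\le-hc\lambda_{\min}(Q)\|\eta\|^2. \tag{7}$$

The following is [1, Thm. 1], with the Lyapunov function specified further.

**Theorem 1.** *Suppose that $q$ is continuously differentiable and that the origin is a locally exponentially stable equilibrium of the zero-dynamics. Let $\{k_h\}$ be an admissible family with $k_h(\xi)\in\mathcal U_h(\xi)$ for all $h\in(0,h^*_\eta]$ and $\xi\in\mathcal X_\xi$. Then $\{(k_h,F^a_h)\}$ is asymptotically stable by equi-Lipschitz Lyapunov functions. Moreover, all the $V_h$ can be taken equal to one norm $V$ that satisfies (5) locally.*

*Proof.* Write $(\eta^+,z^+)=F^a_h(\xi,k_h(\xi))$.

*Zero-coordinates.* Since $J=D_zq(0)$ is Hurwitz, the matrix $E=\mathrm{Id}+\tau J$ has spectral radius below one for small $\tau>0$. Fix such a $\tau$, and let $0<h\le h^*=\min\{\tau,h^*_\eta\}$. The powers of $E$ decay geometrically, so

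$$W(z)=\tau\sum_{j\ge0}\|E^jz\|$$

is a norm, and $W(Ez)=W(z)-\tau\|z\|$. Because $z+hJz=(1-\frac h\tau)z+\frac h\tau Ez$, convexity of $W$ gives

$$W(z+hJz)\le W(z)-h\|z\|. \tag{8}$$

Next, $q(\xi)-Jz=D_\eta q(0)\eta+o(\|\xi\|)$. Hence there are $L\ge0$ and an open ball $N\subseteq\mathcal X_\xi$ about the origin on which

$$W(q(\xi)-Jz)\le L\|\eta\|+\tfrac12\|z\|. \tag{9}$$

Apply the triangle inequality to $z^+=(z+hJz)+h(q(\xi)-Jz)$. For $\xi\in N$, this gives

$$W(z^+)\le W(z)-\tfrac h2\|z\|+hL\|\eta\|. \tag{10}$$

(If $\gamma=n$, take $W=0$, $L=0$, $N=\mathcal X_\xi$, and $h^*=h_\eta^*$.)

*Outputs.* Let $\|\eta\|_P=\sqrt{V_\eta(\eta)}$ and $a=c\lambda_{\min}(Q)/\big(2\sqrt{\lambda_{\max}(P)}\big)$. For $\eta\neq0$, the inequality $\sqrt{s'}-\sqrt s\le(s'-s)/(2\sqrt s)$ turns (7) into

$$\|\eta^+\|_P\le\|\eta\|_P-ha\|\eta\|. \tag{11}$$

This also holds for $\eta=0$, where (7) forces $\eta^+=0$.

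*Sum.* Define the norm

$$V(\xi)=\frac{L+1/2}{a}\,\|\eta\|_P+W(z).$$

Adding (10) to $(L+\frac12)/a$ times (11) gives, for $\xi\in N$,

$$V(\eta^+,z^+)\le V(\xi)-\tfrac h2\big(\|\eta\|+\|z\|\big)\le V(\xi)-\tfrac h2\|\xi\|.$$

This is (5), and so (3b) holds with $\alpha_3(r)=r/2$. Every norm on $\mathbb R^n$ satisfies (3a) with linear $\alpha_1,\alpha_2$, and satisfies (3c) on all of $\mathbb R^n$. ∎

By Lemma 2, the exact family is therefore practically stable whenever, in addition, the Euler family is one-step consistent with it.

**Remark 1.** The norm $V$ is not smooth, which Definition 1 permits. Quadratic estimates like those in the original proof follow by squaring, since (5) gives $V(\eta^+,z^+)^2\le V(\xi)^2-\frac h2\|\xi\|V(\xi)$. As in that proof, the region can be enlarged in the $\eta$ direction. If $N$ has radius $r$, then increasing $L$ extends (9) to any compact subset of $\mathcal X_\xi\cap\{\|z\|\le r/2\}$, because $\|\eta\|\ge r/2$ at the added points.

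**Remark 2.** For $\gamma<n$, the proof accepts any positive $\tau$ below

$$\bar\tau=\min_{\lambda\in\operatorname{spec}J}\frac{-2\operatorname{Re}\lambda}{|\lambda|^2},$$

with $N$ depending on $\tau$. This threshold cannot be raised. By (7), the closed-loop Euler map preserves $\{\eta=0\}$ and acts there as $z\mapsto z+hq(0,z)$. If $\bar\tau<h\le h^*_\eta$, its Jacobian $\mathrm{Id}+hJ$ has an eigenvalue of modulus greater than one, so the origin is unstable.

**Remark 3.** Passing to the exact model does require an extra assumption such as (4). Take $\dot\eta=2\eta+u$ with $P=1$, $Q=2$, $c=\frac12$, and $k_h(\eta)=-(1+2/h)\eta$ for $h\in(0,1)$. The Euler multiplier is $h-1$, so (7) holds. The exact multiplier is

$$1-\Big(\frac2h-1\Big)\frac{e^{2h}-1}{2}\le1-(2-h)(1+h)<-1.$$

Failures of this type are known from [4]. Accordingly, [1, Lem. 3] should be read as assuming one-step consistency, which its proof uses.

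## V. Optimization-Based Sampled-Data Control

For $h\le h^*_\eta$, the controller proposed in [1] solves the quadratically constrained quadratic program

$$k^{\rm qcqp}_h(\xi)=\operatorname*{argmin}_{u\in\mathbb R^m}\ \|u\|^2\quad\text{subject to (7)}.$$

For larger $h$ it is defined arbitrarily. Here $h^*_\eta$ is chosen so that

$$h^*_\eta\,\lambda_{\max}(A_{\rm cl}^\top PA_{\rm cl})\le(1-c)\lambda_{\min}(Q).$$

With this choice, the linearizing input $k(\xi)=k_{\rm fbl}(\xi,-K\eta)$ is feasible, because it makes the left side of (7) equal to $-h\eta^\top Q\eta+h^2V_\eta(A_{\rm cl}\eta)$. The feasible set is also closed and convex. The minimizer therefore exists, is unique, and satisfies

$$\|k^{\rm qcqp}_h(\xi)\|\le\|k(\xi)\|. \tag{12}$$

**Corollary 1.** *Let $q$ satisfy the hypotheses of Theorem 1, let $f_\xi$ and $g_\xi$ be Lipschitz near the origin, and let $\{k_h^{\rm qcqp}\}$ be admissible.*

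1. *If $k$ is bounded near the origin, the exact family is practically stable on a neighborhood of the origin, and the last term of (6) is $O(h)$.*
2. *If $f_\xi(0)=0$ and $\|k(\xi)\|\le b\|\xi\|$ near the origin for some $b>0$, the exact model is locally exponentially stable for all small $h$. The neighborhood and the constants $C,\kappa$ do not depend on $h$.*

*Proof.* By admissibility, $k_h^{\rm qcqp}(\xi)\in\mathcal U_h(\xi)$ for all small $h$. After decreasing $h^*_\eta$ if necessary, Theorem 1 gives (5). By (12), Lemma 1 gives (4), with $\epsilon=1$ in the first case and $\epsilon=0$ in the second. Now apply Lemma 2. ∎

If $\Phi(0)=0$, the estimate (6) also holds in the coordinates $x$, with a larger $C$. Indeed, $\Phi$ and $\Phi^{-1}$ are Lipschitz near the origin, and the proof of Lemma 2 allows $U$ to be arbitrarily small.

As an illustration, consider the system simulated in [1]:

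$$\dot\eta_1=\eta_2,\qquad\dot\eta_2=10\sin\eta_1+u,\qquad\dot z=\eta_1^2-z.$$

Here $J=-1$, and $\tau=1$ gives $W(z)=|z|$. Inequality (9) holds with $L=1$ on the unit ball. Solutions with constant input exist for all time, so with $\mathcal Z=\mathbb R^3\times\mathbb R$ every controller is admissible. The feedback $k(\xi)=-10\sin\eta_1-K\eta$ meets the second condition of Corollary 1. The exact closed loop is thus locally exponentially stable for all sufficiently small $h$.

## VI. Conclusions

The main theorem of [1] reduces to adding two inequalities between norms, one for the outputs and one for the zero-coordinates. No hypothesis is added, and the controllers need not be continuous. Under the error bound (4), the same norm gives local practical stability of the exact model, and local exponential stability when $\epsilon=0$.

## Proofs of Lemmas

*Proof of Lemma 1.* Choose $r>0$ so that the closed ball of radius $2r$ about the origin lies in $\mathcal X_\xi$ and the hypotheses hold on it. For $\|\xi\|\le r$ and small $h$, consider the vector field

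$$G(\cdot)=f_\xi(\cdot)+g_\xi(\cdot)k_h(\xi).$$

It is $\ell$-Lipschitz on that ball and satisfies $\|G(\xi)\|\le b'(\epsilon+\|\xi\|)$, where $\ell,b'>0$ do not depend on $\xi$ or $h$. In particular, $G$ is uniformly bounded on the ball. So for small $h$, its solution $\psi$ from $\xi$ stays in the ball on $[0,h]$.

Let $d=\max_{t\in[0,h]}\|\psi(t)-\xi\|$. Then $d\le h\|G(\xi)\|+h\ell d$, and hence $d\le2h\|G(\xi)\|$ once $h\ell\le\frac12$. The left side of (4) equals

$$\Big\|\int_0^h\big(G(\psi(t))-G(\xi)\big)\,dt\Big\|\le h\ell d\le2\ell b'h^2(\epsilon+\|\xi\|).$$

This is (4) with $\rho(h)=2\ell b'h$. ∎

*Proof of Lemma 2.* Choose $\mu,M>0$ with $\mu\|\xi\|\le V(\xi)\le M\|\xi\|$, and set $\kappa=1/(4M)$. Take $s>0$ so small that (4) and (5) hold on $U=\{V<s\}\subseteq\mathcal X_\xi$ for all small $h$. Restrict $h$ further so that $k_h$ is $h$-admissible and

$$\kappa h<1,\qquad M\rho(h)\le\tfrac14,\qquad\delta:=M\epsilon\rho(h)/\kappa<s.$$

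For $\xi\in U$, the triangle inequality gives

$$V\big(F^e_h(\xi,k_h(\xi))\big)\le V(\xi)-\tfrac h2\|\xi\|+Mh\rho(h)(\epsilon+\|\xi\|)\le(1-\kappa h)V(\xi)+\kappa h\delta.$$

The right side is a convex combination of two numbers less than $s$, so $U$ is invariant. Iterating yields $V(\xi_j)\le(1-\kappa h)^jV(\xi_0)+\delta$. This implies (6) with $C=(M/\mu)\max\{1,1/\kappa\}$. ∎
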